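\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tO}{\widetilde{\Omega}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}
\title{Context-aware Release of Arbitrary Linear Workloads:\\
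Exact Answers and a Matrix Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pointwise maximal leakage (PML) allows a privacy guarantee to use assumptions about the data distribution. We study how much accuracy this can buy for linear queries when the $n$ records are independent and each falls in each of $k$ classes with probability at least $\alpha$. First, for every workload, we determine up to polylogarithmic factors the number of records needed to publish the exact answers with high probability. It is $\tau/(k\alpha)$, where $\tau$ is the number of uniformly random records that hide one record in total variation. Protecting every outcome under every admissible prior is therefore almost as cheap as protecting the average outcome under one prior. Second, we give a PML version of the matrix mechanism. Its semidefinite program describes the least mean squared error of any mechanism, up to logarithmic factors in the error and in the amount of data, and up to an additive term that cannot be removed in general. The converses assume $k\alpha\le1/2$ and a leakage budget $\eps$ below a universal constant. The first also assumes failure probability at most $\eps$, and the second assumes that $n$ is at least the rank of the workload divided by $\eps$.
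\end{abstract}

\section{Introduction}

Statistics computed from personal data are increasingly released under formal privacy guarantees, most often \emph{differential privacy} (DP)~\cite{DMNS}. DP makes no assumption about how the data arose. The curator must therefore supply all the randomness that protects a record, even when the other records are uncertain to every realistic observer. This raises a basic question: how much of the curator's noise can that uncertainty replace?

\emph{Pointwise maximal leakage} (PML)~\cite{PML} makes the question precise. Pure DP amounts to a bound on the PML of each record under all product priors~\cite{Rethinking}, so shrinking the set of priors relaxes DP while still covering every outcome. Saeidian et al.~\cite{Hist} studied histograms under the product priors that give every class probability at least $\alpha$. Zhao, Saeidian and Oechtering~\cite{ZSO} bounded the leakage of the Laplace mechanism for general linear queries under the same priors. Their bound improves on the DP parameter, but it does not improve as the database grows. They asked for the structure of optimal mechanisms, and for a version of the matrix mechanism~\cite{MM} designed for PML.

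In this paper, we address both questions for arbitrary workloads. We show that a large enough database needs no visible noise at all, and we identify the required size for each workload up to polylogarithmic factors. For approximate answers, we show that the covariance of the data can be subtracted from the noise covariance of the matrix mechanism. For small leakage budgets and large enough databases, no mechanism does much better than the resulting program.

Under DP, optimized Gaussian noise is known to be nearly optimal for each workload on large databases~\cite{NTZ,ENU}. Using the data as noise goes back to noiseless and coupled-worlds privacy~\cite{Noiseless,Coupled}, whose guarantees for sums and histograms may fail on rare outcomes. Chen and Ohrimenko~\cite{CO} subtract the covariance of the query from the noise, assuming a Gaussian query and again allowing rare failures. Grosse et al.~\cite{Grosse} study priors bounded from below in the local model. The generic way to remove rare failures is to mix with a uniform output, which needs a failure probability exponentially small in the dimension~\cite{Purify}. Rarely applied noise yields pure DP for sums in the shuffle model~\cite{Shuffle}. Closest to our method, Zou~\cite{Zou} showed that a sparse perturbation of the histogram gives pure DP whenever the second derivatives of the log-likelihood are bounded below, and we use a discrete form of that principle. Our main task is to prove such a bound when the likelihood comes from the data. It is then the law of a random walk with arbitrary steps in arbitrary dimension, most classes may be empty, and the bound must hold at every outcome.

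\textbf{Contributions and Outline.}
Section~II fixes the model. Theorem~\ref{thm:exact} gives the threshold for exact publication. It is attained, up to logarithms, by a perturbation of the histogram that does not depend on the workload. Corollary~\ref{cor:marg} evaluates the threshold for every family of marginals. Theorem~\ref{thm:mm} gives the matrix mechanism and a lower bound against all mechanisms. Both converses assume $k\alpha\le 1/2$ and a small leakage budget, together with the further conditions stated in the theorems. Section~III-B works through examples, and the appendices prove the random walk estimates.

\section{Preliminaries}
\subsection{Notation}
Logarithms are natural, $[k]=\{1,\dots,k\}$, and $a_+=\max\{a,0\}$. The letters $C,c$ denote positive universal constants that may change from line to line. We write $H$ for entropy, $I$ for mutual information, $\KL$ for relative entropy, and $\preceq$ for the semidefinite order. The variables $U_i,U_i'$ are uniform on $[k]$, the variables $\sigma,\sigma_i$ are uniform on $\{0,1\}$, and all of them are independent.

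\subsection{Pointwise Maximal Leakage}
A database consists of records $D_1,\dots,D_n\in[k]$, with $n$ public. We write $X$ for both the database and its histogram. If a mechanism has output $Y$ with density $f_Y$, the PML of record $i$ is~\cite{PML}
\[
\ell(D_i\to y)=\log\max_{j\in[k]}\frac{f_{Y\mid D_i=j}(y)}{f_Y(y)}.
\]
For $\alpha\in(0,1/k]$, let $\cQ_\alpha$ be the set of product priors with $P_{D_i}(j)\ge\alpha$ for all $i,j$.

\begin{definition}
A mechanism is \emph{$(\eps,\alpha)$-private} if $\ell(D_i\to y)\le\eps$ for all $i$, all $P_X\in\cQ_\alpha$ and almost all $y$.
\end{definition}

Put $\gamma=k\alpha$. Under a prior in $\cQ_\alpha$, each record is drawn from the uniform distribution with probability $\gamma$, and from some other distribution otherwise. In the first case we call it \emph{fresh}. This is the blanket decomposition of~\cite{Blanket}.

\subsection{Linear Queries}
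A workload is a matrix $W\in\mathbb{R}^{m\times k}$, and its answer on $x$ is $Wx$. We assume that its columns $w_1,\dots,w_k$ are not all equal, and let $d$ be the dimension of their affine hull. Let $\cV$ be the list of the $k^2$ differences $w_j-w_{j'}$. Two random walks will appear:
\[
G_s=\sum_{i=1}^s w_{U_i},\qquad \Pi_t=\sum_{v\in\cV}A_v\,v\quad\text{with $A_v\sim\Poi(t)$ independent.}
\]
Equivalently, $\Pi_t$ is a sum of $\Poi(k^2t)$ terms $w_{U_i}-w_{U_i'}$.

\subsection{Shifts of a Noise}
A \emph{noise} is a discrete random vector $Z$, possibly accompanied by discrete side information $A$. If $q(a,z)$ is their joint mass function, define
\[
\sT_v(Z)=\tfrac12\sum_{a,z}|q(a,z+v)-q(a,z)|,\qquad
\sB_v(Z)=1-\sum_{a,z}\sqrt{q(a,z+v)\,q(a,z)},
\]
and $\sJ_v(Z)=I(\sigma;Z+\sigma v\mid A)=H(Z+\sigma v\mid A)-H(Z\mid A)$. For densities, sums become integrals. We say that $Z$ \emph{hides} $v$ if $\sT_v(Z)\le1/2$.

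In a sum of noises, the terms are independent and all side information is kept. The three quantities are convex in $q$ and translation invariant. Hence they do not increase when a noise is added or side information is dropped. We use the standard bounds
\begin{equation}\label{eq:basic}
\sT_{v+v'}\le\sT_v+\sT_{v'},\qquad \sT_v\le\sqrt{2\sB_v},\qquad \tfrac12\sT_v^2\le\sJ_v\le\sT_v\log2 .
\end{equation}

\section{Limits of Linear Query Release under Pointwise Maximal Leakage}
We first treat exact answers and then approximate answers. In both cases accuracy is required on every database, and the prior enters only the privacy constraint.

\subsection{Theoretical Analysis}
Fix $\eps,\beta\in(0,1/2]$ and set
\[
L=\log\frac{kn}{\beta\eps},\qquad R=\max\{n,\lceil 20L/\eps\rceil\},\qquad s_0=\lfloor\gamma n/4\rfloor .
\]
A \emph{move} is one of the $k^2R$ vectors $r(e_j-e_{j'})$ with $j\ne j'$, or $-re_j$, where $r\in[R]$. Let $\xi$ be the sum of $K$ independent uniform moves, where $\Pr[K=i]=(1-\beta)\beta^i$ for $i\ge0$. Since $k^2R/\beta\le e^{5L}$, appending one move gives
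\begin{equation}\label{eq:move}
\Pr[\xi=z+\mathsf m]\ge e^{-5L}\Pr[\xi=z]\quad\text{for every $z$ and every move $\mathsf m$.}
\end{equation}

\begin{definition}[Sparse perturbation]
Draw $\xi$ and let $r=-\sum_j\xi_j\ge0$. Accept it with probability $\prod_{i=1}^r s_0/(s_0+i)$, and otherwise draw again. The perturbation $\zeta$ is the accepted $\xi$ plus the histogram of $r$ independent uniform classes.
\end{definition}

The value $\xi=0$ is always accepted, so $\Pr[\zeta=0]\ge1-\beta$. The moves of the first kind preserve the coordinate sum, so \eqref{eq:move} holds for $\zeta$ with these moves.

The threshold for exact answers is expressed through
\[
\tau_\eps(W)=\min\{s:\ \sT_v(G_s)\le\eps\ \text{for all }v\in\cV\}.
\]
This is the number of uniform records whose sum hides one further record up to total variation $\eps$. It involves no mechanism and only one prior. It is finite, by Corollary~\ref{cor:marg} below for the identity matrix and data processing.

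\begin{theorem}\label{thm:exact}
Let $W$ be any workload, $\alpha\in(0,1/k]$, and $\eps,\beta\in(0,1/2]$.
\begin{enumerate}[label=(\roman*)]
\item If $k\alpha n\ge CL^{11}\tau_\eps(W)$, then $Y=W(X+\zeta)$ is $(\eps,\alpha)$-private. It equals $Wx$ with probability at least $1-\beta$ on every database $x$.
\item Suppose $k\alpha\le1/2$ and $\beta\le\eps\le1/8$. If some $(\eps,\alpha)$-private mechanism outputs $Wx$ with probability at least $1-\beta$ on every $x$, then $k\alpha n\ge\tau_\eps(W)/(CL^9)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both parts pass through the condition
\begin{equation}\label{eq:H}
\Pi_t\ \text{hides}\ rv\ \text{for all $v\in\cV$ and all integers $1\le r\le1/\eps$.}
\end{equation}

(i) Write $\tau=\tau_\eps(W)$. By \eqref{eq:basic}, $G_\tau$ hides $rv$ for $r\le1/(2\eps)$. By Lemma~\ref{lem:amp}(a) in Appendix~\ref{app:exact}, $\sT_{rv}(G_{C\tau})\le1/4$ for $r\le1/\eps$. If $k^2t$ is a large constant times $\tau$, then $\Pi_t$ has at least $C\tau$ terms with probability at least $3/4$. So \eqref{eq:H} holds with $k^2t=O(\tau)$. By Lemma~\ref{lem:point}, the mass function $g$ of $G_{s_0}+W\zeta$ satisfies
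\begin{equation}\label{eq:point}
g(y+v)\le e^{\eps/2}g(y)\quad\text{for all $y$ and all $v\in\cV$.}
\end{equation}

It remains to handle the event that few records are fresh. Choose a maximal family $v_1,\dots,v_p\in\cV$ with distinct subset sums. Then
\[
p\log2\le H\Big(G_\tau+\sum_i\sigma_iv_i\Big)\le H(G_\tau)+\sum_i\sJ_{v_i}(G_\tau)\le\tau\log k+\frac p2\log2,
\]
so $p\le2\tau\log_2k$. By maximality, each $v\in\cV$ is a combination of the $v_i$ with coefficients in $\{0,\pm1\}$. For any two databases, $Wx-Wx'$ is thus a combination with integer coefficients in $[-n,n]$. Using at most $p$ moves, we get $f_{Y\mid X=x}\le e^{5Lp}f_{Y\mid X=x'}$.

Fix a prior in $\cQ_\alpha$ and a record $i$, and condition on which other records are fresh. If at least $s_0$ are, then $Y-w_{D_i}$ is $G_{s_0}+W\zeta$ plus an independent vector, and \eqref{eq:point} applies. By the Chernoff bound, the other case has probability at most $e^{-\gamma n/16}$. Hence, for all $j,j',y$,
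\[
f_{Y\mid D_i=j}(y)\le\big(e^{\eps/2}+e^{5Lp-\gamma n/16}\big)f_{Y\mid D_i=j'}(y)\le e^\eps f_{Y\mid D_i=j'}(y).
\]
Averaging over $j'$ gives $\ell(D_i\to y)\le\eps$.

(ii) For $z\in[k]^n$, let $X^z$ be obtained by replacing each $z_l$, independently with probability $\gamma$, by a uniform class. Its law lies in $\cQ_\alpha$. The densities $f_j=f_{Y\mid D_i=j}$ under this prior do not depend on $z_i$. Applying the privacy constraint for every value of $z_i$ gives $\max_jf_j\le e^\eps(\gamma\max_jf_j+(1-\gamma)\min_jf_j)$. Since $\gamma\le1/2$,
\begin{equation}\label{eq:ratio}
\min_jf_j\ge(1-2\eps)\max_jf_j\quad\text{almost everywhere.}
\end{equation}
The laws of $WX^z$ given $D_i=j$ and given $D_i=j'$ are therefore within total variation $2\eps+2\beta\le4\eps$. That is, the noise $\sum_{l\ne i}(w_{D_l}-w_{z_l})$ has $\sT_v\le4\eps$ for all $v\in\cV$. Averaging over uniform $z$, the same holds for a sum of $\Bin(n-1,\gamma)$ uniform elements of $\cV$. This sum hides $rv$ for $r\le1/(8\eps)$. By Lemma~\ref{lem:amp}(a), there is $n'\le Cn$ such that a sum of $\Bin(n',\gamma)$ uniform elements has $\sT_{rv}\le1/4$ for $r\le1/\eps$.

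A $\Poi(\gamma/(1-\gamma))$ variable is at most $1$ with probability at least $2/e$, and on that event it is Bernoulli with mean $\gamma$. Among $Cn'$ independent copies, at least $n'$ are at most $1$ with probability at least $3/4$. Conditioning on which ones are, we obtain \eqref{eq:H} with $k^2t\le C\gamma n$. Lemma~\ref{lem:fine} now gives $\tau_\eps(W)\le CL^9\gamma n$.
\end{IEEEproof}

For symmetric workloads, $\tau_\eps$ is essentially the number of degrees of freedom divided by $\eps^2$.

\begin{corollary}\label{cor:marg}
Let $\eps\le1/2$. Every workload has $\tau_\eps(W)\ge d/(128\eps^2)$. Suppose that $W$ has entries in $\{0,1\}$ and that its row space is invariant under a transitive group of permutations of $[k]$. Then $\tau_\eps(W)\le Cd\eps^{-2}\log(d/\eps)$. For such workloads, the threshold of Theorem~\ref{thm:exact} is $n=d/(k\alpha\eps^2)$ up to powers of $L$.
\end{corollary}
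\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

We turn to approximate answers. Let $\err(W)$ be the infimum of $\max_x\E[\|Y-Wx\|_2^2\mid X=x]$ over all $(\eps,\alpha)$-private mechanisms. Since $n$ is public, subtracting the mean column from every column changes nothing, so we assume $\sum_jw_j=0$. Define the semidefinite program
\begin{equation}\label{eq:sdp}
\Gamma(\lambda)=\min\big\{\tr S:\ S\succeq0,\ \ S+\lambda WW^\top\succeq w_jw_j^\top\ \text{for all }j\in[k]\big\}.
\end{equation}

\begin{theorem}\label{thm:mm}
Let $W$ be any workload with centered columns, and let $\alpha\in(0,1/k]$.
\begin{enumerate}[label=(\roman*)]
\item Let $\eps\le1/2$ and $\beta=(\eps/(kn))^4$, so that $L=5\log(kn/\eps)$. A mechanism $Y=W(X+\zeta)+Z$ with Gaussian $Z$ achieves
\[
\err(W)\le\frac{CL}{\eps^2}\,\Gamma\Big(\frac{n\alpha\eps^2}{CL}\Big)+CL\,\Gamma(0).
\]
\item If $k\alpha\le1/2$, $\eps\le c$ and $n\ge d/\eps$, then
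\[
\err(W)\ge\frac{\Gamma\big(Cn\alpha\eps^2\log(2d)\big)}{C\eps^2\log^2(2d)} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By projecting, we work in the column space of $W$. There $\Sigma=WW^\top/k$ is invertible, and $\gamma n\Sigma=n\alpha WW^\top$.

(i) Let $C_1$ be a large constant and $\lambda=n\alpha\eps^2/(C_1L)$. Let $S_\lambda$ and $S_0$ attain $\Gamma(\lambda)$ and $\Gamma(0)$, and note that $S_0\succeq\Sigma$. Take $Z\sim N(0,S)$ with $S=C_1L(\eps^{-2}S_\lambda+S_0)$. We have $\E\|W\zeta\|^2\le C\beta R^2\max_j\|w_j\|^2\le C\Gamma(0)$, so the error is as claimed. For $v\in\cV$, the constraints in \eqref{eq:sdp} give
\begin{equation}\label{eq:lev}
v^\top S^{-1}v\le\frac4{C_1L},\qquad v^\top(S+\gamma n\Sigma)^{-1}v\le\frac{4\eps^2}{C_1L}.
\end{equation}

Write $Z=Z_1+Z_2$ with independent $N(0,S/2)$ terms. Given $Z$, the law of $Z_1$ is $N(Z/2,S/4)$, which has $\sB_v\le v^\top S^{-1}v/2$. Apply Lemma~\ref{lem:curv} with $G=Z_1$ and $\eta=1$. It shows that the density $g_0$ of $W\zeta+Z$ satisfies
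\begin{equation}\label{eq:two}
g_0(y+v)\le2g_0(y)\quad\text{for all $y$ and all $v\in\cV$.}
\end{equation}
If $\gamma n\le C_1L$, then $\gamma n\Sigma\preceq S$. By the second bound in \eqref{eq:lev}, the same argument then works with $\eta=\eps$, and the mechanism is even $\eps$-DP. So assume $\gamma n>C_1L$.

Let $s=\lfloor\gamma n/16\rfloor$, and condition on $\sum_{i\le s}(w_{U_i}+w_{U_i'})+W\zeta+Z=y$. By \eqref{eq:two}, each of $U_1,U_1',U_2,\dots$ takes each value with probability at least $1/(2k)$ given the earlier ones. So $v_i=w_{U_i}-w_{U_i'}$ has conditional second moment at least $\Sigma/2$ given $v_1,\dots,v_{i-1}$. For any $B\succeq S$ determined by these earlier vectors, the Sherman--Morrison formula gives
\[
\E\big[(B+v_iv_i^\top)^{-1}\mid v_1,\dots,v_{i-1}\big]\preceq B^{-1}-\tfrac14B^{-1}\Sigma B^{-1}\preceq(B+\Sigma/4)^{-1}.
\]
Applying this for $i=s,\dots,1$ yields $\E(S+\sum_iv_iv_i^\top)^{-1}\preceq(S+s\Sigma/4)^{-1}$.

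Now condition also on $Z$, $\zeta$ and the unordered pairs $\{U_i,U_i'\}$. The orders within the pairs remain independent and uniform. Hence $G=Z_1+\sum_iw_{U_i}$ is distributed as a translate of $N(0,S/4)+\sum_i\sigma_iv_i$. By Lemma~\ref{lem:fisher} in Appendix~\ref{app:mm} and convexity, the law of $G$ given $y$ has
\[
\sB_v\le Cv^\top(S+s\Sigma/4)^{-1}v\le\eps^2/(200L),
\]
if $C_1$ is large enough. By Lemma~\ref{lem:curv}, the density of $G_{2s}+W\zeta+Z$ satisfies \eqref{eq:point}.

Finally, fix a prior in $\cQ_\alpha$ and condition on $D_i=j$ and $Y=y$. By \eqref{eq:two}, each other record is fresh with probability at least $\gamma/2$, whatever the status of the rest. So at least $2s$ are fresh with conditional probability at least $1-e^{-\gamma n/32}\ge1-\eps/4$. Therefore $(1-\eps/4)f_{Y\mid D_i=j}(y)\le e^{\eps/2}f_{Y\mid D_i=j'}(y)$ for every $j'$, which proves privacy.

(ii) We use a correlation argument of fingerprinting type~\cite{BUV}. Take a private mechanism with error $e$ and a distribution $q_0$ on $[k]$. Let $q$ be the average of $q_0$ and the uniform distribution. Let $\mu$ and $V$ be the mean and covariance of $w_J$ for $J\sim q$. Since $\mu\mu^\top\preceq\frac14\E_{q_0}w_Jw_J^\top\preceq\frac12\E_qw_Jw_J^\top$, we have
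\begin{equation}\label{eq:V}
\E_qw_Jw_J^\top\preceq2V,\qquad\E_{q_0}w_Jw_J^\top\preceq4V .
\end{equation}
Put $r=\lfloor1/(20\eps)\rfloor$, which is at least $128$ for small $c$. For each power of two $h$ with $1\le h<2d$, draw $z$ as follows. It has $h$ groups of $r$ equal entries, with independent classes $J_1,\dots,J_h\sim q$, and its remaining entries are independent and uniform. Run the mechanism on $X^z$, and let $S_h$ be the second moment matrix of $Y-WX^z$. Set
\[
S=\sum_hS_h,\qquad B=8r^{-2}(S+2\gamma n\Sigma),
\]
so that $\tr S\le e\log_2(4d)$.

For fixed $h$, we estimate $T=\sum_i(w_{J_i}-\mu)$ by
\[
\widehat T=\frac{Y}{r(1-\gamma)}-\frac1r\sum_{l\text{ in no group}}w_{z_l}-h\mu .
\]
Then $\widehat T-T=(Y-\E[WX^z\mid z])/(r(1-\gamma))$. Given $z$, the vector $w_{D_l}$ has covariance at most $\gamma\Sigma+\gamma w_{z_l}w_{z_l}^\top$. By \eqref{eq:V}, the second moment matrix of $\widehat T-T$ is at most $B+8hV/r\preceq B+hV/16$.

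Let $p$ be the number of eigenvalues of $B^{-1/2}VB^{-1/2}$ that are at least $16/h$. There is a matrix $F$ with $FVF^\top=I_p$ and $FBF^\top\preceq(h/16)I_p$. Then $\E\|FT\|^2=hp$ and $\E\|F(\widehat T-T)\|^2\le hp/8$. Consequently,
\[
\E\langle F\widehat T,FT\rangle\ge hp/2,\qquad \E\|F\widehat T\|^2\le2hp .
\]
By \eqref{eq:ratio}, changing $J_i$ changes the density of $Y$ given $z$ by a factor at most $(1-2\eps)^{-r}\le10/9$. So the density of $(\widehat T,J_i)$ with respect to the product of its marginals is within $1/4$ of $1$. Under that product, $\langle F\widehat T,F(w_{J_i}-\mu)\rangle$ has mean $0$ and second moment at most $2hp$. Summing over $i$ gives $hp/2\le(h/4)\sqrt{2hp}$, that is, $p\le h/2$.

Choosing $h\in[i,2i)$ shows that the $i$-th largest eigenvalue is at most $16/i$. Thus $\tr(B^{-1}V)\le C\log(2d)$, and \eqref{eq:V} gives
\[
\E_{q_0}\,w_J^\top(S+2\gamma n\Sigma)^{-1}w_J\le\kappa:=C\eps^2\log(2d).
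\]
The left side is linear in $q_0$, and it is convex and continuous on the compact set $\{S\succeq0:\tr S\le e\log_2(4d)\}$. By the minimax theorem, one such $S$ works for all $q_0$. Then $\kappa S+2\kappa n\alpha WW^\top\succeq w_jw_j^\top$ for all $j$, so $\Gamma(2\kappa n\alpha)\le\kappa e\log_2(4d)$.
\end{IEEEproof}

\begin{remark}
The bounds of Theorem~\ref{thm:mm} can be read as follows.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma(0)$ is the least value of $\|F\|_{\mathrm{Frob}}^2$ over factorizations $W=FA$ in which the columns of $A$ have Euclidean norm at most $1$. This is the program of the Gaussian matrix mechanism. The prior appends the block $\sqrt\lambda\,W$ to $F$ at no cost in error.
\item $\Gamma$ is nonincreasing, and it vanishes exactly when $\lambda\ge\max_jw_j^\top(WW^\top)^{+}w_j$.
\item The additive term carries no factor $\eps^{-2}$. The theorem therefore locates the error when $\eps$ is small and the first term dominates. For constant $\eps$ it gives no improvement over DP, whereas Theorem~\ref{thm:exact} does.
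\end{enumerate}
\end{remark}

\subsection{Evaluations on Specific Workloads}
We assume the conditions of the converses throughout.
\begin{enumerate}[label=(\roman*)]
\item \emph{Marginals.} Let $[k]$ be a product of attribute alphabets, and let $W$ be any family of marginal tables. Permuting the values of each attribute is transitive on $[k]$ and permutes the rows. By Corollary~\ref{cor:marg}, exact publication needs $d/(k\alpha\eps^2)$ records, up to powers of $L$. The full table needs about $1/(\alpha\eps^2)$. Note that $L$ grows linearly with the number of attributes.

\item \emph{Histograms.} The centered workload is a projection of rank $k-1$, and symmetry gives $\Gamma(\lambda)=(k-1)(1-1/k-\lambda)_+$. If $n\alpha\eps^2\le c/\log k$, no mechanism improves on the $O(k/\eps^2)$ error of Laplace noise by more than a factor $C\log^2k$. Once $n\alpha\eps^2$ exceeds a fixed power of $L$, the answers can be exact.

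\item \emph{One exceptional class.} Let $k\ge3$ be odd. Take one query with weight $0$ on one class and weights $+1$ and $-1$ on equally many others. Then $\Gamma(\lambda)=(1-(k-1)\lambda)_+$. The exact answer reveals the parity of the number of exceptional records, so $\tau_\eps\ge k/4$ although $d=1$. Now suppose $n\alpha\le1/10$, and let $z$ have no exceptional entry. Under $X^z$, a mechanism with error below $1/100$ would reveal whether a given record is exceptional with error probability at most $0.14$ in either case. This contradicts \eqref{eq:ratio}. For $n\alpha$ of constant order, fixed $\eps$, $k\alpha=1/2$ and large $k$, the first term in Theorem~\ref{thm:mm}(i) is zero, yet $\err(W)\ge\Gamma(0)/100$. So the additive term cannot be dropped.
\end{enumerate}

\section{Conclusions and Future Work}
For every linear workload, the size at which exact answers become private under PML is governed by one total variation quantity, up to polylogarithmic factors. For approximate answers and small budgets, the prior acts as free noise with covariance $n\alpha WW^\top$.

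Several questions remain. The power $L^{11}$ is not optimized, so Theorem~\ref{thm:exact} is a structural statement and not a practical calibration. The converses do not cover $k\alpha$ close to $1$ or large $\eps$. Finally, we do not determine the error when it is below $L\,\Gamma(0)$ but exact answers are still impossible. The last example shows that the answer there depends on the arithmetic of the workload.

\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{PML} S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, ``Pointwise maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 12, 2023.
\bibitem{Rethinking} S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, ``Rethinking disclosure prevention with pointwise maximal leakage,'' \emph{J. Privacy and Confidentiality}, vol. 15, no. 1, 2025.
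\bibitem{Hist} S. Saeidian, A. Yavuzy{\i}lmaz, L. Grosse, G. Schuppe, and T. J. Oechtering, ``A tight context-aware privacy bound for histogram publication,'' arXiv:2508.18832, 2025.
\bibitem{ZSO} H. Zhao, S. Saeidian, and T. J. Oechtering, ``Context-aware privacy bounds for linear queries,'' arXiv:2601.02855, 2026.
\bibitem{MM} C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi, ``The matrix mechanism: Optimizing linear counting queries under differential privacy,'' \emph{VLDB J.}, vol. 24, 2015.
\bibitem{NTZ} A. Nikolov, K. Talwar, and L. Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{STOC}, 2013.
\bibitem{ENU} A. Edmonds, A. Nikolov, and J. Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{STOC}, 2020.
\bibitem{Noiseless} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, ``Noiseless database privacy,'' in \emph{ASIACRYPT}, 2011.
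\bibitem{Coupled} R. Bassily, A. Groce, J. Katz, and A. Smith, ``Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy,'' in \emph{FOCS}, 2013.
\bibitem{CO} M. Chen and O. Ohrimenko, ``Protecting global properties of datasets with distribution privacy mechanisms,'' arXiv:2207.08367, 2022.
\bibitem{Grosse} L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, ``Contraction and statistical inference under privacy for uniformly bounded distributions,'' arXiv:2609.28297, 2026.
\bibitem{Purify} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' 2025.
\bibitem{Shuffle} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, and A. Velingker, ``Pure differentially private summation from anonymous messages,'' arXiv:2002.01919, 2020.
\bibitem{Zou} Z. Zou, ``Pure differentially private query release via Laplace input smoothing,'' arXiv:2611.04721, 2026.
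\bibitem{Blanket} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{CRYPTO}, 2019.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{STOC}, 2014.
\bibitem{Mineka} J. Mineka, ``A criterion for tail events for sums of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 25, 1973.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, 2021.
\bibitem{Hamilton} R. S. Hamilton, ``A matrix Harnack estimate for the heat equation,'' \emph{Comm. Anal. Geom.}, vol. 1, 1993.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, 1959.
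\end{thebibliography}

\appendices
\section{Auxiliary Lemmas for Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Conditioning on an outcome destroys the independence of the records. However, given a set of fresh records, a random half of it is still selected by independent fair coins. Lemmas~\ref{lem:amp}--\ref{lem:fine} show that these coins alone hide a record, and Lemma~\ref{lem:curv} turns this into a pointwise bound. Lemma~\ref{lem:point} shows that no outcome can remove the records on which the coins act.

We need one more functional of a noise, with side information suppressed in the notation:
\[
\sK_v=\sum_\pm\sum_z\big(q(z\pm v)-2q(z)\big)_+ .
\]
It is convex and translation invariant. Since $|a-b|\le\frac13(a+b)+\frac23(a-2b)_++\frac23(b-2a)_+$, we have $\sT_v\le(1+\sK_v)/3$. The \emph{envelope} of $q$ along $v$ is $\bar q(z)=\sup_{i\in\mathbb Z}2^{-|i|}q(z+iv)$. It satisfies
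\begin{equation}\label{eq:env}
\bar q\ge q,\qquad \bar q(z\pm v)\le2\bar q(z),\qquad\sum_z(\bar q(z)-q(z))\le\sK_v .
\end{equation}
The last bound follows from $2^{-i}q(z+iv)-q(z)=\sum_{l=0}^{i-1}2^{-l-1}[q(z+(l+1)v)-2q(z+lv)]$ and the same identity for $-v$.

\begin{lemma}\label{lem:amp}
Let $Z^{*M}$ be the sum of $M$ copies of a noise $Z$, and let $a,b,r_0$ be positive integers.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ hides $rv$ for all $r\le r_0$, then $\sT_{rv}(Z^{*M})\le1/4$ for all $r\le ar_0$ and $M\ge Ca^2$.
\item If $Z$ hides $v$, the law $q$ of $Z^{*M}$ satisfies $\sum_z(q(z\pm v)-\frac32q(z))_+\le Ce^{-cM}$.
\item If $Z$ hides $v,2v,\dots,2^{b-1}v$, then $\sB_v(Z^{*M})\le3b4^{-b}$ for $M\ge Cb^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use Mineka's splitting~\cite{Mineka}. If $Z$ has law $p$ and hides $v$, then $\mu(z)=\min\{p(z),p(z+v)\}$ has mass at least $1/2$, and $p(z)\ge\frac12\mu(z)+\frac12\mu(z-v)$. So each copy contains an independent term $\sigma v$ with probability at least $1/2$. Hence $Z^{*M}$ is a mixture of translates of $\Bin(K,\frac12)v$, where $K\sim\Bin(M,\frac12)$ and the side information is constant on each component. Convexity and the usual binomial estimates give (b) and $\sT_v(Z^{*M})\le C/\sqrt M$. The latter bound, applied to each $rv$, gives (a) by \eqref{eq:basic}.

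For (c), spend $Cb$ copies on each vector $2^iv$. Except with probability $b4^{-b}$, this gives two coins for every $i$. Their total is $v$ times the sum of two independent uniform variables on $\{0,\dots,2^b-1\}$. For $v\neq0$ it has $\sB_v=4^{-b}\sum_{i=1}^{2^b}(\sqrt i-\sqrt{i-1})^2\le(1+b)4^{-b}$.
\end{IEEEproof}

The \emph{coin noise} of rate $t$ along $u$ is $\Bin(A,\frac12)u$, with $A\sim\Poi(t)$ as side information. Let $\Omega_t$ be the sum of these noises over $u\in\cV$. A superscript on $\Omega_t$ or $\Pi_t$ restricts the sum to a sublist.

For an integer $M\ge3$, let $\Xi>0$ have density $\frac M{2a}e^{-M|\log(a/2)|}$ at $a$. Define
\[
\sF_x(q)=\sum_z\E\big(q(z+x)-\Xi q(z)\big)_+ .
\]
This functional is convex and translation invariant. It is $4$-Lipschitz in $\ell_1$, since $\E\Xi\le3$. As $\Pr[\Xi\le2]=1/2$ and $\Pr[\Xi<3/2]\le(3/4)^M$, every noise satisfies
\begin{equation}\label{eq:F}
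\sK_x\le2(\sF_x+\sF_{-x}),\qquad\sF_x\le(3/4)^M+\sum_z\big(q(z+x)-\tfrac32q(z)\big)_+ .
\end{equation}

\begin{lemma}\label{lem:repl}
Let $Z$ be a noise, and let $Z'$ be the coin noise of rate $CMt$ along $u$. Then, for every $x$,
\[
\sF_x(Z+Z')\le\sF_x(Z+\Poi(t)u)+8\sK_u(Z).
\]
\end{lemma}
\begin{IEEEproof}
Replace the law of $Z$ by its envelope along $u$. By \eqref{eq:env}, this changes each of the two values of $\sF_x$ by at most $4\sK_u(Z)$. It thus suffices to prove the inequality without the last term, for finite measures $q$ with $q(z\pm u)\le2q(z)$. This class is closed under convolution.

For such $q$, let $\phi(s)=\sF_x((1-s)q+sq(\cdot-u))$, so that $\phi(0)=\phi(1)$. We claim that
\begin{equation}\label{eq:diss}
-\phi'(0)\le CM\big(\phi(0)-\phi(1/2)\big).
\end{equation}
Fix $z$, and for $i=0,1$ put $q_i=q(z-iu)$, $p_i=q(z+x-iu)$ and $a_i=p_i-\Xi q_i$. The contributions of $z$ to $\phi(1)-\phi(0)-\phi'(0)$ and to $\frac12\phi(0)+\frac12\phi(1)-\phi(\frac12)$ are, respectively,
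\[
\E\big[|a_1|;\ a_0a_1<0\big]\quad\text{and}\quad\tfrac12\E\big[\min\{|a_0|,|a_1|\};\ a_0a_1<0\big].
\]
Both vanish unless $p_0,p_1,q_0,q_1>0$. In that case, $a_0a_1<0$ means that $\Xi$ lies in the open interval $\mathcal I$ between $p_0/q_0$ and $p_1/q_1$. The first contribution is at most $q_1|\mathcal I|\Pr[\Xi\in\mathcal I]$. The second is at least $\frac14q_1\E[\operatorname{dist}(\Xi,\partial\mathcal I);\ \Xi\in\mathcal I]$.

The endpoints of $\mathcal I$ are within a factor $4$. Cut it into $M$ equal pieces. Adjacent pieces have probabilities within a factor $(1+3/M)^{M+1}\le e^4$. So the inner pieces carry a constant fraction of $\Pr[\Xi\in\mathcal I]$, and on them the distance is at least $|\mathcal I|/M$. Summing over $z$ proves \eqref{eq:diss}.

Now add to $q$ both $\Poi(t-s)u$ and the coin noise of rate $CMs$, and let $\Psi(s)$ be the resulting value of $\sF_x$. With $\phi$ computed for the current measure, $\Psi'(s)=-\phi'(0)-CM(\phi(0)-\phi(1/2))\le0$. Hence $\Psi(t)\le\Psi(0)$.
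\end{IEEEproof}

The next proof combines the entropy increments of~\cite{KV} with rounds of halving, loosely in the spirit of~\cite{ALWZ}.

\begin{lemma}\label{lem:coins}
Suppose $\Pi_t$ hides every $v\in\cV$. Then $k^2t\ge1/4$, and every vector hidden by $\Pi_t$ is hidden by $\Omega_{t'}$ for $t'\ge Ct\log^5(2k)$.
\end{lemma}
\begin{IEEEproof}
A nonzero $v$ has $\sT_v(\Pi_t)\ge2e^{-k^2t}-1$, which gives the first claim. After multiplying $t$ by a constant, the proof of Lemma~\ref{lem:amp} lets us assume $\sJ_v(\Pi_t)\le1/32$ for all $v\in\cV$. Comparison with a geometric distribution gives $H(\Poi(t))\le t+t\log(1+1/t)\le Ct\log(2k)$. Put $\theta=32H(\Poi(t))$.

We first show that, for any partition of $\cV$ into $\cE$ and $\cB$,
\begin{equation}\label{eq:half}
\Pi_t^\cE+\Omega_\theta\ \text{hides at least half of the elements of }\cB .
\end{equation}
Let $\Delta(s)=H(\Pi_t^\cE+\Omega^\cB_s\mid A)-H(\Pi_t^\cE)$, where $A$ is the side information. Its derivative is $\sum_{v\in\cB}\sJ_v(\Pi_t^\cE+\Omega_s^\cB)$, which is nonincreasing in $s$. Using the same formula with $\Pi_t$ in place of $\Pi_t^\cE$, we get
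\[
\theta\Delta'(\theta)\le\Delta(\theta)\le\big[H(\Pi_t+\Omega_\theta^\cB\mid A)-H(\Pi_t)\big]+H(\Pi_t^\cB)\le\frac{\theta|\cB|}{32}+\frac{\theta|\cB|}{32}.
\]
So at least half of $\cB$ has $\sJ_v\le1/8$, and \eqref{eq:basic} gives \eqref{eq:half}.

Next let $M=\lceil C_1\log^2(2k)\rceil$ with $C_1$ large. Suppose that $\sK_u(\Omega_\Theta)\le\eta$ for all $u\in\cE$, and that $\Pi_t^\cE+\Omega_\theta$ hides $x$. By Lemma~\ref{lem:amp}(b) and \eqref{eq:F}, the noise $\Omega_\Theta+\Omega_{M\theta}+\Pi^\cE_{Mt}$ has $\sF_{\pm x}\le Ce^{-cM}$. Use Lemma~\ref{lem:repl} to replace the terms of $\Pi^\cE_{Mt}$ by coin noises, one at a time. The summand $\Omega_\Theta$ is always present, so each replacement costs at most $8\eta$. By \eqref{eq:F},
\begin{equation}\label{eq:round}
\sK_x(\Omega_{\Theta+CM^2t})\le Ce^{-cM}+32k^2\eta .
\end{equation}

Start from $\cE=\emptyset$ and $\Theta=\eta=0$. In each round, move the elements given by \eqref{eq:half} into $\cE$, and update $\Theta$ and $\eta$ by \eqref{eq:round}. After at most $1+2\log_2k$ rounds, $\cE=\cV$. One more use of \eqref{eq:round} then covers every $x$ hidden by $\Pi_t$. The final rate is at most $Ct\log^5(2k)$, and $\sK_x\le Ce^{-cM}(33k^2)^{2+2\log_2k}\le1/2$. Hence $\sT_x\le1/2$.
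\end{IEEEproof}

Let $\Omega^{(s)}=\sum_{i\le s}\sigma_i(w_{U_i}-w_{U_i'})$, with all $U_i,U_i'$ as side information.

\begin{lemma}\label{lem:fine}
If \eqref{eq:H} holds and $s\ge CL^9k^2t$, then $\sB_v(\Omega^{(s)})\le\eps^2/(400L)$ for all $v\in\cV$. In particular, $\tau_\eps(W)\le CL^9k^2t$.
\end{lemma}
\begin{IEEEproof}
Choose $b\le CL$ with $2^b\le CL/\eps$ and $3b4^{-b}\le\eps^2/(800L)$. By Lemma~\ref{lem:amp}(a), $\Pi_{CL^2t}$ hides $rv$ for all $r\le2^b$. By Lemma~\ref{lem:coins}, so does $\Omega_{CL^7t}$. By Lemma~\ref{lem:amp}(c), $\sB_v(\Omega_{t'})\le\eps^2/(800L)$ for $t'=CL^9t$.

Now $\sB_v(\Omega_{t'})=\E\,\sB_v(\Omega^{(K)})$ with $K\sim\Poi(k^2t')$, and $K\le2k^2t'$ with probability at least $1/2$. This gives the first claim. For the second, $w_{U_i'}+\sigma_i(w_{U_i}-w_{U_i'})$ is a uniform column, so $\sB_v(G_s)\le\sB_v(\Omega^{(s)})$. Then \eqref{eq:basic} gives $\sT_v(G_s)\le\eps$.
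\end{IEEEproof}

The first half of the next proof is a discrete analogue of Hamilton's bound on the Hessian of the logarithm of a heat flow~\cite{Hamilton}. The second half is the smoothing principle of~\cite{Zou}.

\begin{lemma}\label{lem:curv}
Let $G,G'$ be independent, and either both discrete or both with densities. Let $u$ be the mass function or density of $G+G'$, and let $\eps\le\eta\le1$. Suppose that $u(y+rv)\le e^{5L}u(y)$ for all $y$ and all integers $|r|\le R$. Suppose also that, whenever $u(y)>0$, the law of $G$ given $G+G'=y$ has $\sB_v\le\delta:=\eta^2/(200L)$. Then $u(y+v)\le e^{\eta/2}u(y)$ for all $y$.
\end{lemma}
\begin{IEEEproof}
We may assume $u(y)>0$, and then $u$ is positive on $y+\mathbb Zv$. Let $p,p'$ be the laws of $G,G'$, and let $\pi(g)=p(g)p'(y-g)/u(y)$. By Cauchy--Schwarz,
\[
u(y+v)u(y-v)=\sum_gp(g+v)p'(y-g)\sum_gp(g)p'(y-g-v)\ge u(y)^2\Big(\sum_g\sqrt{\pi(g)\pi(g+v)}\Big)^2 .
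\]
So the second differences of $\log u$ along $v$ are at least $2\log(1-\delta)\ge-4\delta$. Summing them gives, for $r\in[R]$,
\[
5L\ge\log\frac{u(y+rv)}{u(y)}\ge r\log\frac{u(y+v)}{u(y)}-2\delta r^2 .
\]
Take $r=\lceil20L/\eta\rceil\le21L/\eta$.
\end{IEEEproof}

In each application, the first hypothesis follows from \eqref{eq:move}.

\begin{lemma}\label{lem:point}
Suppose \eqref{eq:H} holds at rate $t_0$, and $s_0\ge CL^{11}k^2t_0$. Then the mass function of $G_{s_0}+W\zeta$ satisfies \eqref{eq:point}.
\end{lemma}
\begin{IEEEproof}
Let $\tW$ have columns $\tw_j=(w_j,1)$, so that the last coordinate counts records. Let $\tO_\theta$ be the sum of the coin noises of rate $\theta$ along $\tw_1,\dots,\tw_k$.

\emph{Step 1: the coin noise.} We find $\theta$ with $1\le k\theta\le CL^{10}k^2t_0$ such that, for all $v\in\cV$ and $j\in[k]$,
\begin{equation}\label{eq:tO}
\sB_{(v,0)}(\tO_\theta)\le\frac{\eps^2}{200L},\qquad\sK_{\tw_j}(\tO_\theta)\le\frac1{8k^2}.
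\end{equation}
Take $s=\lceil CL^9k^2t_0\rceil$ as in Lemma~\ref{lem:fine}, and let $k\theta_0=Cs$. Write $\tO_{\theta_0}=\sum_{i\le K}\sigma_i\tw_{U_i}$ with $K\sim\Poi(k\theta_0)$, where $K$ and the $U_i$ are revealed. Pair consecutive terms, and reveal the sum of the two coins in each pair. Except with probability $e^{-s}$, at least $s$ pairs have sum $1$, and they contribute a translate of $(\Omega^{(s)},0)$. This gives the first bound at rate $\theta_0$, and hence also $\sT_{(v,0)}(\tO_{\theta_0})\le1/4$.

Next, change a uniformly chosen coin from $0$ to $1$. Given $K$, this is impossible with probability $2^{-K}$, and it moves the law of the coins by $O((K+1)^{-1/2})$ in total variation. So $\tO_{\theta_0}$ is within $1/4$ of $\tO_{\theta_0}+\tw_a$ for a random class $a$, jointly with the side information. An independent second copy absorbs the shift $\tw_j-\tw_a$ at a further cost of $1/4$. Thus $\tO_{2\theta_0}$ hides $\tw_j$. Lemma~\ref{lem:amp}(b) gives \eqref{eq:tO} with $\theta=CL\theta_0$.

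\emph{Step 2: the posterior process.} Let $(N_s)_{s\ge0}$ be a vector of $k$ independent unit-rate Poisson processes. Let $\nu_s$ be the law of $\tW N_s$, and let $u_T$ be the law of $\tW(N_T+\xi)$. For $T>0$, $u_T$ is positive on $\tW\mathbb Z^k$. For $y$ in this group, set
\[
\rho_j(T,y)=\frac{u_T(y-\tw_j)}{u_T(y)},\qquad\Phi(T)=\sup_y\sum_j\Big(\frac1{16}-\rho_j(T,y)\Big)_+ .
\]
Since $u_{T+s}=u_T*\nu_s$, the vector $\rho(T+s,y)$ is an average of vectors $\rho(T,\cdot)$. So $\Phi$ is nonincreasing.

Conditioned on $\tW(N_T+\xi)=y$, the process $N_s$ is a Doob transform. Its $j$-th coordinate jumps at rate $\rho_j(T-s,y-\tW N_s)$, and $\E N_s=s\rho(T,y)$. Put $t=16\theta$. For $T>2t$, given also $N_{2t}$, the coordinates of $N_t$ are independent $\Bin(N_{2t,j},\frac12)$ variables.

\emph{Step 3: no outcome suppresses a class.} Let $b=\lceil5L/\log2\rceil\le R$. We prove that
\begin{equation}\label{eq:rec}
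\Phi(T)\le\tfrac12\Phi(T-t)+\tfrac1{128}\quad\text{for }T\ge(b+1)t .
\end{equation}
Fix $y$ and work under the conditioning of Step~2. Write $\rho_j=\rho_j(T,y)$, $a_j=(1/16-\rho_j)_+$ and $|a|=\sum_ja_j$. Let $N'$ have independent $\Poi(ta_j)$ coordinates, independent of everything else. Put $G=\tW N_t$ and $V=\tW N'$. We bound
\[
\Lambda=\E\log\frac{\nu_t(G+V)}{\nu_t(G)}=\KL(G\|\nu_t)-\KL(G+V\|\nu_t)-I(V;G+V)
\]
from both sides. All terms are finite, because the conditioned law of $N_t$ has bounded density with respect to its Poisson law.

For the upper bound, let $G^{1},\dots,G^{b}$ be the increments of $\tW N_s$ over the first $b$ intervals of length $t$. Each has the law of $G$. Shifting all of them by a fixed value of $V$ and using Jensen's inequality,
\[
\frac{u_T(y+bV)}{u_T(y)}\ge\E\Big[\prod_{i=1}^b\frac{\nu_t(G^i+V)}{\nu_t(G^i)}\,\Big|\,V\Big]\ge\exp\Big(b\,\E\Big[\log\frac{\nu_t(G+V)}{\nu_t(G)}\,\Big|\,V\Big]\Big).
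\]
By \eqref{eq:move} for the moves $-be_j$, the left side is at most $\exp(5L\sum_jN'_j)$. Hence
\begin{equation}\label{eq:up}
\Lambda\le t|a|\log2 .
\end{equation}

For the lower bound, let $\psi(x)=x\log x-x+1$. The density of $N_t$ with respect to its Poisson law is a function of $G$, and $\E N_t=t\rho$. Therefore
\[
\KL(G\|\nu_t)=\KL(N_t\|\Poi(t\mathbf 1))=\KL(N_t\|\Poi(t\rho))+t\sum_j\psi(\rho_j).
\]
The same decomposition for $N_t+N'$, with two uses of data processing, gives
\[
\KL(G+V\|\nu_t)\le\KL(N_t\|\Poi(t\rho))+t\sum_j\psi(\rho_j+a_j).
\]
Since $\psi'\le-4\log2$ on $(0,1/16]$, we obtain
\begin{equation}\label{eq:gain}
\Lambda\ge4t|a|\log2-I(V;G+V).
\end{equation}

It remains to bound the mutual information. For $A\in\mathbb N^k$, let $F(A)=I(V;V+\tW\Bin(A,\frac12))$. Adding one point to $A$ lowers $F$ by an amount in $[0,\log2]$, since revealing its coin undoes the addition. By Step~2 and the independence of $V$, we have $I(V;G+V)\le\E F(N_{2t})$.

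On $[0,t]$, thin each coordinate of $N_s$ while its rate exceeds $1/16$, and add extra points while its rate is below $1/16$, so that all rates become $1/16$. A point process with constant intensities is Poisson, so the resulting counts $A$ are independent $\Poi(\theta)$ variables. The expected number of extra points is at most $t\Phi(T-t)$. Thus
\[
\E F(N_{2t})\le\E F(A)+t\Phi(T-t)\log2 .
\]
By the chain rule and data processing, $\E F(A)\le\sum_jI(N_j';N_j'\tw_j+\tO_\theta\mid A)$. Let $q$ be the joint law of $(A,\tO_\theta)$, and let $\bar q$ be its envelope along $\tw_j$. Use $\bar q/\|\bar q\|_1$ as the reference output law in the variational upper bound on mutual information. By \eqref{eq:env} and \eqref{eq:tO}, the $j$-th term is at most
\[
\log\|\bar q\|_1+\E\log\frac{q(A,\tO_\theta)}{\bar q(A,\tO_\theta+N_j'\tw_j)}\le\frac1{8k^2}+ta_j\log2 .
\]
Combining these bounds with \eqref{eq:up} and \eqref{eq:gain} gives
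\[
2t|a|\log2\le t\Phi(T-t)\log2+\frac1{8k}.
\]
As $kt\ge16$, this proves \eqref{eq:rec}. Since $\Phi\le k$, iterating \eqref{eq:rec} $C\log(2k)$ times gives $\Phi(T_1)\le1/32$ for some $T_1\le CL\theta$. Hence $\rho_j(T,y)\ge1/32$ for all $j$, all $y$ and all $T\ge T_1$.

\emph{Step 4: conclusion.} Take $T=s_0/k$, which is at least $T_1+2t$ by hypothesis. For every $y$, all posterior rates on $[0,2t]$ are at least $1/32$. So $N_{2t}$ dominates a vector of independent $\Poi(\theta)$ variables. By Step~2, convexity and \eqref{eq:tO}, the conditional law of $G$ has $\sB_{(v,0)}\le\eps^2/(200L)$. Lemma~\ref{lem:curv} gives $u_T(y+(v,0))\le e^{\eps/2}u_T(y)$.

Finally, restrict $u_T$ to the points whose last coordinate is $s_0$. If $\sum_j\xi_j=-r$, this forces $N_T$ to have $s_0+r$ points. That event has probability proportional to $\prod_{i=1}^rs_0/(s_0+i)$, and on it the points have independent uniform classes. The restriction is therefore proportional to the law of $G_{s_0}+W\zeta$.
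\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:marg}}\label{app:cor}
Choose coordinates on the affine hull in which $w_{U_1}$ has covariance $I_d$. Then some $v\in\cV$ has $\|v\|^2\ge2d$, and the projection of $G_s$ on the direction of $v$ has variance $s$. Let $s=\tau_\eps(W)$ and $r=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$. Chebyshev's inequality gives $1/2\ge\sT_{rv}(G_s)\ge1-8s/(r^2\|v\|^2)$. Hence $s\ge d/(128\eps^2)$.

For the upper bound, $G_{s+1}$ is determined by $d$ of its coordinates, each in $\{0,\dots,s+1\}$. The increments $H(G_{s+1})-H(G_s)=I(U_{s+1};G_{s+1})$ are nonincreasing in $s$, so
\[
\frac1k\sum_j\KL(G_s+w_j\|G_{s+1})=H(G_{s+1})-H(G_s)\le\frac{d\log(s+2)}{s+1}.
\]
The group preserves the kernel of $W$, and hence the partition of histograms by their answers. By transitivity, all $k$ terms on the left are equal. Pinsker's inequality gives $\sT_v(G_s)^2\le2d\log(s+2)/(s+1)$. This is at most $\eps^2$ for $s\ge Cd\eps^{-2}\log(d/\eps)$.

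\section{Auxiliary Lemma for Proof of Theorem~\ref{thm:mm}}\label{app:mm}
The following lemma says that, in the presence of a little Gaussian noise, fair coins act like Gaussians. Its proof adapts the projection argument behind Stam's inequality~\cite{Stam}.

\begin{lemma}\label{lem:fisher}
Let $S'\succ0$ and $s\le n$, and suppose $2Lv_iv_i^\top\preceq S'$ for $i\le s$. Then $N(0,S')+\sum_i\sigma_iv_i$ has $\sB_v\le Cv^\top(S'+\sum_iv_iv_i^\top)^{-1}v$ for every $v$.
\end{lemma}
\begin{IEEEproof}
A smooth density $p$ with Fisher information matrix $J$ has $\sB_v\le\frac12\|\partial_v\sqrt p\|_2^2=v^\top Jv/8$. We bound $J$ by adding the coins one at a time. Let $Z$ be the current sum, with density $p$ and Fisher matrix $J$. Let $u$ be the next vector, and let $J'$ be the Fisher matrix of $Z'=Z+\sigma u$.

By hypothesis, $p(z)=\int p_0(z-tu)\varphi(t)\,dt$, where $p_0$ is a smooth density and $\varphi$ is the $N(0,L)$ density. Define
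\[
g_1(t)=\begin{cases}\sum_{i\ge1}\varphi'(t-i),&t<1/2,\\-\sum_{i\ge0}\varphi'(t+i),&t\ge1/2,\end{cases}
\qquad
h_1(t)=\mathbf 1_{[-1/2,1/2)}(t)\sum_{i\in\mathbb Z}\varphi'(t+i).
\]
Then $g_1(t+1)-g_1(t)=\varphi'(t)-h_1(t)$. Poisson summation gives $|h_1|\le Ce^{-2\pi^2L}$, so $\int h_1^2/\varphi\le C/n$. For $t\ge1/2$, comparison with an integral gives $\sum_{i\ge0}|\varphi'(t+i)|\le(2+t/\sqrt L)\varphi(t)$. By symmetry and $L\ge1$, it follows that $\int(g_1(t)^2+g_1(t+1)^2)/\varphi(t)\,dt\le C$.

Let $g(z)=\int p_0(z-tu)g_1(t)\,dt$, and define $h$ from $h_1$ in the same way. Then $g(z+u)-g(z)=\partial_up(z)-h(z)$, and Cauchy--Schwarz gives
\[
\int\frac{g(z)^2+g(z+u)^2}{p(z)}\,dz\le C,\qquad\int\frac{h^2}p\le\frac Cn .
\]
Put $\chi=(2\sigma-1)g(Z')/p(Z)$ and $\omega=\partial_v\log p(Z)$. Then $\E[\chi\mid Z']=0$ and $\E\chi^2\le C$. Moreover,
\[
2\E[\omega\chi]=v^\top Ju-\int h\,\partial_v\log p,\qquad\Big(\int h\,\partial_v\log p\Big)^2\le\frac Cn\,v^\top Jv .
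\]
The score of $Z'$ in direction $v$ equals $\E[\omega-a\chi\mid Z']$ for every real $a$. Minimizing $\E(\omega-a\chi)^2$ over $a$ yields
\[
v^\top J'v\le v^\top Jv-c\,(\E[\omega\chi])^2\le(1+C/n)\big(v^\top Jv-c\,(v^\top Ju)^2\big).
\]
By the Sherman--Morrison formula, $J'\preceq(1+C/n)(J^{-1}+c\,uu^\top)^{-1}$. Start from $J^{-1}=S'$ and iterate $s\le n$ times. The final Fisher matrix is at most $e^C(S'+c\sum_iv_iv_i^\top)^{-1}$.
\end{IEEEproof}

\end{document}
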